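# Sharp Limits on the Negative Curvature Gained by Unbalancing a Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Valavi, Liu and Ramadge obtained a uniform negative bound on the least Hessian eigenvalue at the strict saddles of matrix factorization by restricting to balanced factors. We determine how much a different choice of factors can improve this eigenvalue. Consider the objective $f(WS)$, where $W$ is $m\times k$, $S$ is $k\times n$, and $f$ is strongly convex with condition number $\kappa$. We prove that the negative curvature at any strict saddle is at most $1+(\sqrt\kappa-1)^2$ times that at the balanced saddle with the same product. This constant is best possible for $2\le k\le\min\{m,n\}-2$. For $k=1$, and for square-loss linear networks of any width $k<\min\{m,n\}$, the best constant is $(\kappa+1)/(2\sqrt\kappa)$. In each of these cases, no deterministic rule that selects the factors from their product and the gradient of $f$ has a better guarantee than balancing.

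## 1 Introduction

A matrix factorization objective $J(W,S)=f(WS)$ is unchanged by the substitution $(W,S)\mapsto(WA,A^{-1}S)$. Hence its saddle points come in orbits. The Hessian eigenvalues vary along an orbit, and the least eigenvalue sets the rate at which the linearized gradient flow leaves a saddle. So it matters which point of the orbit is encountered.

For the Frobenius loss, Baldi and Hornik [1989] showed that there are no suboptimal local minima. Valavi et al. [2020a] studied the saddles orbit by orbit. On the balanced manifold $\mathcal M_0=\{W^TW=SS^T\}$ they proved a negative upper bound on the least eigenvalue that is uniform over all strict saddles. They also suggested that the orbit approach should extend to related problems. This raises two questions. Is the balanced point the right representative of an orbit? If not, how much is lost by using it?

The closest result that we know is [Valavi et al., 2020b, Theorem 2.1(d)]. It compares the least eigenvalues at two points of an orbit up to the factor $\max\{\|A\|_2^2,\|A^{-1}\|_2^2\}$, which is unbounded on the orbit. For general losses, Luo et al. [2021] compare the Hessian of $J$ with the Riemannian Hessian on the fixed-rank manifold, with constants that depend on the factors. Ha et al. [2020] relate second-order critical points to fixed points of projected gradient descent, and McRae [2026, Lemma 2.1] shows that balancing preserves second-order criticality.

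Other work shows that the position on an orbit can be exploited. Imbalance can speed up gradient flow [Min et al., 2021], and symmetry teleportation deliberately moves along an orbit during training [Zhao et al., 2022]. The relation between balance and flatness at global minima is studied by Mulayoff and Michaeli [2020], Ding et al. [2024], and Kamber and Parhi [2025]. We are not aware of an earlier bound on the gain in negative curvature that depends only on the condition number of the loss.

This paper finds the optimal such bounds. Let $\kappa$ be the condition number of $f$, and set
$$K=\frac{\kappa+1}{2\sqrt\kappa},\qquad \Gamma=1+(\sqrt\kappa-1)^2. \tag{1}$$
The *gain* at a strict saddle is the ratio of its least Hessian eigenvalue to that of the balanced saddle with the same product.

| Loss | Upper bound on the gain | Proved sharp for |
|---|---|---|
| Frobenius | $1$ | $1\le k<\min\{m,n\}$ |
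| linear network, square loss | $K$ | $1\le k<\min\{m,n\}$ |
| strongly convex, $k=1$ | $K$ | $\min\{m,n\}\ge2$ |
| strongly convex, any $k$ | $\Gamma$ | $2\le k\le\min\{m,n\}-2$ |

Thus the choice made in [Valavi et al., 2020a] is exactly optimal for the loss considered there. It remains optimal to first order in $\kappa-1$. For large $\kappa$ it can lose a factor of about $\sqrt\kappa/2$ in a linear network and about $\kappa$ in general.

Our contributions are: (1) a certificate that bounds the negative curvature on an entire orbit, (2) the upper bounds in the table, together with a refinement of the last one that is sharp at every value of the balanced curvature, and (3) matching examples that apply to every deterministic rule that selects the factors from $WS$ and $\nabla f(WS)$. We also show that no bound of this kind holds for the second eigenvalue, or for three factors.

## 2 Preliminaries

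We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $e_i$ for the standard basis vectors. We use two standard facts [Bhatia, 1997, Chapter V]: if $0\prec P\preceq Q$, then $Q^{-1}\preceq P^{-1}$ and $P^{1/2}\preceq Q^{1/2}$. We also use the elementary inequality
$$2\langle M,GH\rangle\le\|M\|_2\left(\|G\|_F^2+\|H\|_F^2\right). \tag{2}$$

### 2.1 Matrix Factorization with a General Loss

Fix $0<\mu\le L$ and set $\kappa=L/\mu$. Let $\mathcal F$ be the class of twice continuously differentiable $f\colon\mathbb R^{m\times n}\to\mathbb R$ such that
$$\mu\|T\|_F^2\le D^2f(Z)[T]\le L\|T\|_F^2\quad\text{for all }Z,T. \tag{3}$$
Our upper bounds use (3) only at the product $Z=WS$ under study and only for $\operatorname{rank}(T)\le2k$. So they also cover matrix sensing under a restricted isometry property of order $2k$.

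A *network loss* is a member of $\mathcal F$ of the form
$$f(Z)=\tfrac12\|(Z-X)B^{1/2}\|_F^2,\qquad \mu I\preceq B\preceq LI. \tag{4}$$
Up to an additive constant, $f(WS)$ is then the square loss of a linear network with one hidden layer whose inputs have second moment matrix $B$. The Frobenius loss is the case $B=I$.

Let $\mathcal X=\mathbb R^{m\times k}\times\mathbb R^{k\times n}$, with $\|(G,H)\|_F^2=\|G\|_F^2+\|H\|_F^2$. For $J(W,S)=f(WS)$ and $E=\nabla f(WS)$ we have
$$\nabla J(W,S)=(ES^T,\,W^TE), \tag{5}$$
$$D^2J(W,S)[(G,H)]=D^2f(WS)[GS+WH]+2\langle E,GH\rangle. \tag{6}$$
Define the *negative curvature*
$$\gamma(W,S)=-\lambda_{\min}(\nabla^2J(W,S)).$$
A strict saddle is a critical point with $\gamma(W,S)>0$.

For $A\in\mathrm{GL}_k$, let $L_A(W,S)=(WA,A^{-1}S)$. For symmetric $C$, let $\mathcal M_C=\{(W,S):W^TW-SS^T=C\}$. Each $\mathcal M_C$ is invariant under gradient flow [Arora et al., 2018, Du et al., 2018].

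Suppose $Z$ has rank at most $k$ and compact SVD $\bar U\Lambda\bar V^T$. Its *balanced factorization* is
$$(W_0,S_0)=\left([\bar U\Lambda^{1/2}\ \ 0],\ [\bar V\Lambda^{1/2}\ \ 0]^T\right)\in\mathcal M_0.$$
Any point of $\mathcal M_0$ with product $Z$ satisfies $(WW^T)^2=ZZ^T$ and $(S^TS)^2=Z^TZ$. So $Z$ determines the Gram matrix of the rows of $W$ and $S^T$, and the point equals $L_Q(W_0,S_0)$ for an orthogonal $Q$. Hence $\gamma(W_0,S_0)$ does not depend on the SVD chosen.

## 3 Curvature Analysis

We first express the curvature along an orbit in terms of quadratic forms on a fixed space. This yields a certificate that is valid on the whole orbit. We construct such certificates for general losses and for linear networks, and then give matching examples.

### 3.1 Orbits and Their Curvature

When the product is rank deficient, nothing improves on balancing.

**Lemma 3.1.** Let $f\in\mathcal F$, let $(W,S)$ be a critical point, and let $(W_0,S_0)$ be the balanced factorization of $Z=WS$. Then $(W_0,S_0)$ is a critical point. If $\operatorname{rank}(Z)<k$, then $\gamma(W,S)\le\|E\|_2=\gamma(W_0,S_0)$.

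*Proof.* By (5), $EZ^T=0$ and $Z^TE=0$. So $E\bar V=0$ and $\bar U^TE=0$, and $(W_0,S_0)$ is critical. By (2) and (6), $\gamma\le\|E\|_2$ at both points.

If $\operatorname{rank}(Z)<k$, then $W_0e_k=0$ and $e_k^TS_0=0$. Choose unit vectors with $u^TEv=-\|E\|_2$. The direction $(ue_k^T,e_kv^T)$ attains the bound at $(W_0,S_0)$. ∎

It remains to treat strict saddles with $\operatorname{rank}(Z)=k$. Then $(W,S)=L_A(W_0,S_0)$ for some $A\in\mathrm{GL}_k$. By (6) we have $E\ne0$, which forces $k<\min\{m,n\}$. After orthogonal changes of basis in $\mathbb R^m$ and $\mathbb R^n$,
$$Z=\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix},\qquad E=-\begin{bmatrix}0&0\\0&N\end{bmatrix}, \tag{7}$$
where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $\lambda_1\ge\dots\ge\lambda_k>0$. We abbreviate
$$\gamma(A)=\gamma(L_A(W_0,S_0)),\qquad \gamma_0=\gamma(I).$$

Let $\mathcal T$ be the space of matrices $T=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&0\end{bmatrix}$, partitioned as in (7). For $M\in\mathbb R^{(m-k)\times(n-k)}$, define quadratic forms on $\mathcal T$ by
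$$\phi(T)=D^2f(Z)[T],\qquad c_M(T)=2\langle M,T_{21}\Lambda^{-1}T_{12}\rangle,$$
$$g_A(T)=\min\{\|(G,H)\|_F^2:\ GA^{-1}S_0+W_0AH=T\}.$$
The form $\phi-c_N$ is the Riemannian Hessian of $f$ on the rank-$k$ matrices. Its relation to $D^2J$, recorded in part (a) below, is known [Luo et al., 2021]. Part (c) is our certificate.

**Lemma 3.2.** For every $A\in\mathrm{GL}_k$:

(a) For $s\ge0$, $\gamma(A)\le s$ if and only if $c_N\le\phi+s\,g_A$ on $\mathcal T$. In particular, at a strict saddle,
$$\gamma(A)=\max_{T\ne0}\frac{c_N(T)-\phi(T)}{g_A(T)}.$$

(b) If $T_{11}=0$, then $g_A(T)=\|T_{21}\Lambda^{-1/2}A\|_F^2+\|A^{-1}\Lambda^{-1/2}T_{12}\|_F^2$. For all $T\in\mathcal T$,
$$g_I(T)=\sum_{i,j}\frac{(T_{11})_{ij}^2}{\lambda_i+\lambda_j}+\|T_{21}\Lambda^{-1/2}\|_F^2+\|\Lambda^{-1/2}T_{12}\|_F^2.$$

(c) If $c_M\le\phi$ on $\mathcal T$, then $\gamma(A)\le\|N-M\|_2$.

*Proof.* Split $G$ into row blocks $G_1,G_2$ and $H$ into column blocks $H_1,H_2$. The matrix $T=GA^{-1}S_0+W_0AH$ has $T_{22}=0$ and
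$$T_{11}=G_1A^{-1}\Lambda^{1/2}+\Lambda^{1/2}AH_1,\qquad T_{21}=G_2A^{-1}\Lambda^{1/2},\qquad T_{12}=\Lambda^{1/2}AH_2.$$
So $(G,H)\mapsto T$ maps onto $\mathcal T$, and $G_2H_2=T_{21}\Lambda^{-1}T_{12}$. Hence (6) equals $\phi(T)-c_N(T)$.

(a) The inequality $\gamma(A)\le s$ says that $D^2J[(G,H)]+s\|(G,H)\|_F^2\ge0$ for all $(G,H)$. Minimize over the pairs with a given $T$.

(b) The blocks $G_2,H_2$ are determined by $T$. If $T_{11}=0$, take $G_1=H_1=0$. If $A=I$, minimize separately for each entry of $T_{11}$.

(c) By (2), $c_N(T)-\phi(T)\le2\langle N-M,G_2H_2\rangle\le\|N-M\|_2\|(G,H)\|_F^2$. ∎

By part (c), it suffices to find a small change of the gradient that removes all negative curvature.

### 3.2 General Losses

For $t\ge0$ define
$$b(t)=\sqrt{(L+t)(\mu+t)}-t,\qquad \beta(t)=\frac{L\mu}{b(t)^2}.$$
The Cauchy–Schwarz and AM–GM inequalities give $\sqrt{L\mu}\le b(t)\le(L+\mu)/2$. So $0<\beta(t)\le1$, and $\beta(t)<1$ when $t>0$ and $\mu<L$.

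**Theorem 3.1.** Let $f\in\mathcal F$, let $(W,S)$ be a strict saddle, and let $(W_0,S_0)$ be the balanced factorization of $WS$. Write $\gamma_0=\gamma(W_0,S_0)$.

(a) If $WS$ has rank $k$ and least nonzero singular value $\lambda_k$, then
$$\gamma(W,S)\le\gamma_0+L\lambda_k\left(1-\beta(\gamma_0/\lambda_k)\right). \tag{8}$$

(b) In all cases, $\gamma(W,S)\le\Gamma\gamma_0$.

(c) If $k=1$, then $\gamma(W,S)\le K\gamma_0$.

*Proof.* By Lemma 3.1 we may assume that $WS$ has rank $k$. By Lemma 3.2(a), $\gamma_0>0$. Set $t=\gamma_0/\lambda_k$, $b=b(t)$ and $\beta=\beta(t)$.

(a) (i) *A common eigenbasis.* Choose the bases in (7) so that $N$ is rectangular diagonal, with entries $\nu_i\ge0$ for $i\le\min\{m,n\}-k$. For these $i$ and for $j\le k$, let
$$Y_{ij}^\pm=(e_{k+i}e_j^T\pm e_je_{k+i}^T)/\sqrt2. \tag{9}$$
Together with the remaining matrix units in $\mathcal T$, these form an orthonormal basis of $\mathcal T$.

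If $M$ is diagonal with entries $\nu_i'$, then $c_M$ is diagonal in this basis. Its value is $\pm\nu_i'/\lambda_j$ on $Y_{ij}^\pm$ and $0$ on the remaining units. The form $g_I$ is also diagonal. Its value is $1/\lambda_j$ on $Y_{ij}^\pm$ and lies in $(0,1/\lambda_k]$ on the remaining units.

Let $\Phi$ and $\Psi$ be the symmetric operators on $\mathcal T$ that represent $\phi$ and $c_N-\gamma_0g_I$. By Lemma 3.2(a) and (3),
$$\Psi\preceq\Phi,\qquad \mu I\preceq\Phi\preceq LI.$$
Testing on $Y_{ik}^+$, as in [Ha et al., 2020], gives
$$\nu_i-\gamma_0\le L\lambda_k. \tag{10}$$

(ii) *A monotone transformation.* Let $\rho=L+\mu+L\mu/t$. For $x<\rho$ define
$$h(x)=x-\frac{(L-x)(x-\mu)}{\rho-x}=\frac{L\mu}{t}\left(\frac{\rho+t}{\rho-x}-1\right).$$
The first expression shows that $h(x)\le x$ on $[\mu,L]$. The second, with $0\prec\rho I-\Phi\preceq\rho I-\Psi$, shows that $h(\Psi)\preceq h(\Phi)$. Therefore
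$$h(\Psi)\preceq\Phi. \tag{11}$$

We use two tangent lines of $h$. The function is convex, $h(-t)=0$, and
$$\alpha:=h'(-t)=\frac{L\mu}{(L+t)(\mu+t)}\in(0,1).$$
In addition, $t\rho=b^2+2bt$, which gives $h(x)-\beta x=\beta(x-b)^2/(\rho-x)$. Thus for all $x<\rho$,
$$h(x)\ge\alpha(x+t)\qquad\text{and}\qquad h(x)\ge\beta x. \tag{12}$$

(iii) *The certificate.* Let $M$ be diagonal with entries
$$\nu_i'=\max\{\alpha\nu_i,\ \beta(\nu_i-\gamma_0)\}.$$
We compare $h(\Psi)$ with $c_M$ on each basis element.

The eigenvalue of $\Psi$ on $Y_{ij}^\pm$ is $x^\pm=(\pm\nu_i-\gamma_0)/\lambda_j$. Since $\lambda_j\ge\lambda_k$, we have $x^\pm+t\ge\pm\nu_i/\lambda_j$. So (12) gives
$$h(x^+)\ge\nu_i'/\lambda_j,\qquad h(x^-)\ge-\alpha\nu_i/\lambda_j\ge-\nu_i'/\lambda_j.$$
On each remaining unit the eigenvalue $x$ of $\Psi$ is at least $-t$, so $h(x)\ge0$. With (11), this proves $c_M\le\phi$.

Finally, by (10),
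$$0\le\nu_i-\nu_i'\le\gamma_0+(1-\beta)(\nu_i-\gamma_0)\le\gamma_0+(1-\beta)L\lambda_k.$$
Lemma 3.2(c) now yields (8).

(b) The function $b(t)$ is concave, with $b(0)=\sqrt{L\mu}$ and $b'(0)=K-1$. Using $1-x^{-2}\le2(x-1)$ for $x>0$, we obtain
$$1-\beta\le2\left(\frac{b}{\sqrt{L\mu}}-1\right)\le\frac{2(K-1)t}{\sqrt{L\mu}}.$$
Hence $L\lambda_k(1-\beta)\le2\sqrt\kappa\,(K-1)\gamma_0=(\sqrt\kappa-1)^2\gamma_0$.

(c) Here $A$ is a scalar $a$. By (3) and (6), both components of an eigenvector with negative eigenvalue are nonzero. Write an eigenvector for $-\gamma(A)$ as $(ax\hat G,\,a^{-1}y\hat H)$, with $\hat G,\hat H$ of unit norm and $x,y>0$.

By (6), for all real $x',y'$,
$$D^2J(W_0,S_0)[(x'\hat G,y'\hat H)]=px'^2+qy'^2-2rx'y',$$
where $p,q\in[\mu\lambda_1,L\lambda_1]$ and $r\in\mathbb R$. Since $J\circ L_A=J$,
$$0<\gamma(A)=\frac{2rxy-px^2-qy^2}{a^2x^2+a^{-2}y^2}\le r-\sqrt{pq}.$$
On the other hand, the definition of $\gamma_0$ and concavity in $\gamma_0$ give
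$$r\le\sqrt{(p+\gamma_0)(q+\gamma_0)}\le\sqrt{pq}+\frac{p+q}{2\sqrt{pq}}\,\gamma_0\le\sqrt{pq}+K\gamma_0.\qquad∎$$

The constants in parts (b) and (c) do not depend on the dimensions or on the singular values of $WS$. For matrix sensing with restricted isometry constant $\delta$ we have $\kappa=(1+\delta)/(1-\delta)$, so the gain is at most $1+\delta^2+O(\delta^3)$.

### 3.3 Linear Networks

We now show that network losses obey the smaller bound $K$ at every width. Multiplying $f$ by a positive constant does not change the gain. So in this subsection we take
$$L=\ell^2,\qquad \mu=\ell^{-2},\qquad 2K=\ell^2+\ell^{-2},\qquad \ell\ge1.$$
Partition $B$ with a leading $k\times k$ block $B_{11}$, and set
$$V=B_{11}^{-1}B_{12},\qquad R=(B_{22}-B_{21}B_{11}^{-1}B_{12})^{1/2}.$$
For $F=B^{-1}$, block inversion gives
$$F_{22}=R^{-2},\qquad F_{12}=-VR^{-2},\qquad B_{11}^{-1}=F_{11}-F_{12}F_{22}^{-1}F_{21}. \tag{13}$$
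In particular, the eigenvalues of $R$ lie in $[1/\ell,\ell]$.

We need one matrix inequality and one scalar inequality. The proof of the first uses the classical dilation of Halmos [1950].

**Lemma 3.3.** For every $\lambda>0$,
$$V^T(\lambda I+B_{11}^{-1/2})^{-1}V\preceq(2KR^2-R^4-I)(\lambda I+R)^{-1}.$$

*Proof.* (i) Suppose first that $F^2=2KF-I$. Then $B=2KI-F$, so
$$B_{11}V=B_{12}=-F_{12}=VR^{-2}.$$
This relation extends to functions of the two symmetric matrices $B_{11}$ and $R^{-2}$. Hence
$$(\lambda I+B_{11}^{-1/2})^{-1}V=V(\lambda I+R)^{-1}.$$
By (13), the lower right block of $F^2=2KF-I$ is equivalent to $V^TV=2KR^2-R^4-I$. So the claim holds with equality.

(ii) In general $2KF-F^2-I\succeq0$. Let $\Delta$ be its square root, and put
$$\hat F=\begin{bmatrix}F&\Delta\\\Delta&2KI-F\end{bmatrix}.$$
Since $\Delta$ commutes with $F$, we have $\hat F^2=2K\hat F-I$. In particular $\hat F\succ0$.

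Assign the $n$ new coordinates to the first block of the partition. Define $\hat V$ and $\hat R$ from $\hat B=\hat F^{-1}$, and let $\Pi\in\mathbb R^{k\times(k+n)}$ delete the new coordinates. By (13),
$$\hat R=R,\qquad V=\Pi\hat V,\qquad B_{11}^{-1}=\Pi\hat B_{11}^{-1}\Pi^T\succeq(\Pi\hat B_{11}^{-1/2}\Pi^T)^2.$$
Let $\Xi=\lambda I+\hat B_{11}^{-1/2}$. Taking square roots gives $\lambda I+B_{11}^{-1/2}\succeq\Pi\Xi\Pi^T$. Therefore
$$V^T(\lambda I+B_{11}^{-1/2})^{-1}V\preceq\hat V^T\Pi^T(\Pi\Xi\Pi^T)^{-1}\Pi\hat V\preceq\hat V^T\Xi^{-1}\hat V.$$
The last step holds because $\Xi^{1/2}\Pi^T(\Pi\Xi\Pi^T)^{-1}\Pi\,\Xi^{1/2}$ is an orthogonal projection. Now apply (i) to $\hat B$. ∎

**Lemma 3.4.** Let $y\in\mathbb R^k$ be a unit vector. Suppose that $\lambda_j\ge1/\ell$ for all $j$ and that $\sum_jy_j^2(\lambda_j^2+\lambda_j^{-2})\le2K$. Then for $0<r\le\ell$,
$$\sum_jy_j^2\left(\lambda_jr^2+\frac1{\lambda_j}+\frac{2Kr^2-r^4-1}{\lambda_j+r}\right)\le2Kr.$$

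*Proof.* Let $w(\lambda)=2K-\lambda^2-\lambda^{-2}$. Clearing denominators verifies that
$$2Kr-\lambda r^2-\frac1\lambda-\frac{2Kr^2-r^4-1}{\lambda+r}=r\left(\frac{\lambda\,w(\lambda)}{\lambda+r}+(\lambda-r)^2\right).$$
Set $p=r^2/\ell^2\in(0,1]$. Since $\sum_jy_j^2w(\lambda_j)\ge0$, it suffices to prove that for every $\lambda\ge1/\ell$,
$$w(\lambda)\left(\frac{\lambda}{\lambda+r}-\frac p2\right)+(\lambda-r)^2\ge0. \tag{14}$$

We have $w(\lambda)=\theta\,(\ell^2-\lambda^2)$ with $\theta=1-(\ell\lambda)^{-2}\in[0,1]$. Treat $\theta$ as a free parameter. The left side of (14) is affine in $\theta$ and is nonnegative at $\theta=0$. So it is enough to check $\theta=1$.

With $x=\lambda r/\ell^2$, the value at $\theta=1$ is $\ell^2$ times
$$\left(1-\frac{x^2}{p}\right)\left(\frac{x}{x+p}-\frac p2\right)+\frac{(x-p)^2}{p}=\frac12\left((1-x)^2+(1-p)\,\frac{x-p}{x+p}\right).$$
This is nonnegative for $x\ge p$. For $0<x<p$, both $1-p$ and $(p-x)/(p+x)$ lie in $[0,1-x]$, so it is again nonnegative. ∎

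**Theorem 3.2.** Let $f$ be a network loss (4) and let $k\ge1$. If $(W,S)$ is a strict saddle and $(W_0,S_0)$ is the balanced factorization of $WS$, then
$$\gamma(W,S)\le K\,\gamma(W_0,S_0).$$

*Proof.* By Lemma 3.1 we may assume (7). Here $\phi(T)=\operatorname{trace}(TBT^T)$.

Multiplying $\Lambda$ and $N$ by the same $s>0$ fixes $\phi$ and $c_N$ and divides each $g_A$ by $s$. This does not change the gain. So we may assume that the least eigenvalue of $\Lambda B_{11}\Lambda$ is $1$. Let $y$ be a corresponding unit eigenvector.

(i) *Consequences of the normalization.* We have $\Lambda^{-2}\preceq B_{11}\preceq\ell^2I$. Hence $\lambda_j\ge1/\ell$ and $\Lambda\succeq B_{11}^{-1/2}$.

Next, $B_{11}\Lambda y=\Lambda^{-1}y$ and $B_{11}^2+I\preceq2KB_{11}$. Evaluating this inequality at $\Lambda y$ gives
$$\|\Lambda^{-1}y\|^2+\|\Lambda y\|^2\le2K.$$
So the hypotheses of Lemma 3.4 hold.

(ii) *Test directions at the balanced point.* For $u\in\mathbb R^{m-k}$ and $z\in\mathbb R^{n-k}$, take
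$$T_{11}=-y(Vz)^T,\qquad T_{12}=yz^T,\qquad T_{21}=u(\Lambda y)^T.$$
Then $\phi(T)=\|u\|^2+z^TR^2z$ and $c_N(T)=2u^TNz$. With $\bar\lambda=\sum_jy_j^2\lambda_j$, Lemma 3.2(b) gives
$$g_I(T)=\bar\lambda\|u\|^2+\sum_jy_j^2\,z^T\left(\lambda_j^{-1}I+V^T(\lambda_jI+\Lambda)^{-1}V\right)z.$$
Apply $\Lambda\succeq B_{11}^{-1/2}$, then Lemma 3.3, and then Lemma 3.4 at each eigenvalue of $R$. This yields
$$g_I(T)\le\bar\lambda\|u\|^2+z^T(2KR-\bar\lambda R^2)z.$$

Insert these expressions into $c_N\le\phi+\gamma_0g_I$ and choose $u=Nz/(1+\gamma_0\bar\lambda)$. Since $z$ is arbitrary,
$$\begin{aligned}N^TN&\preceq(1+\gamma_0\bar\lambda)\left((1-\gamma_0\bar\lambda)R^2+2K\gamma_0R\right)\\&=(R+K\gamma_0I)^2-\gamma_0^2(KI-\bar\lambda R)^2.\end{aligned}$$
Hence $O=N(R+K\gamma_0I)^{-1}$ satisfies $\|O\|_2\le1$.

(iii) *The certificate.* Let $M=OR$. Then $M^TM\preceq R^2$ and $N-M=K\gamma_0O$. For any $T\in\mathcal T$, minimizing over $T_{11}$ gives
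$$\begin{aligned}\phi(T)&\ge\|T_{21}B_{11}^{1/2}\|_F^2+\|T_{12}R\|_F^2\\&\ge\|T_{21}\Lambda^{-1}\|_F^2+\|MT_{12}^T\|_F^2\\&\ge2\langle T_{21}\Lambda^{-1},MT_{12}^T\rangle=c_M(T).\end{aligned}$$
By Lemma 3.2(c), $\gamma(A)\le\|N-M\|_2\le K\gamma_0$. ∎

### 3.4 Lower Bounds

The data in (7) can be prescribed freely. Given $Z$, $E$ and a symmetric operator $\Phi$ on $\mathbb R^{m\times n}$ with spectrum in $[\mu,L]$, let
$$f(Z')=\tfrac12\langle Z'-X,\Phi(Z'-X)\rangle,\qquad X=Z-\Phi^{-1}E.$$
Then $f\in\mathcal F$ and $\nabla f(Z)=E$. If $\Phi(T)=TB$, it is a network loss.

**The basic example.** Let $2\le k\le\min\{m,n\}-2$, and choose $\lambda\ge1$, $\nu>0$ and $d\in[\mu,L]$. Set
$$\Lambda=\operatorname{diag}(\lambda,\dots,\lambda,1),\qquad N=\nu e_1e_1^T,\qquad \tau=\frac{\sqrt{(L-d)(d-\mu)}}{d}.$$
Let $Y=Y_{11}^+$, as in (9), and let $Y'=e_{k+2}e_k^T$. On the plane with orthonormal basis $(Y,Y')$ define
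$$\Phi=\begin{bmatrix}L+\mu-d&-\tau d\\-\tau d&d\end{bmatrix},$$
and set $\Phi=LI$ on its orthogonal complement. The displayed matrix has trace $L+\mu$ and determinant $L\mu$, so its eigenvalues are $\mu$ and $L$.

The loss couples the direction $Y$, which produces negative curvature, to a direction $Y'$ that does not appear in $c_N$. Moving along $Y'$ costs parameter norm at the balanced point. That cost vanishes in the limit when the last column of $W$ is scaled down.

We record the required calculations. For $t\ge0$, the form $\phi+tg_I-c_N$ is block diagonal with respect to the plane and its complement in $\mathcal T$.

- On the plane it has lower right entry $d+t>0$ and determinant
$$(L+t)(\mu+t)-(d+t)\left(t+\frac{\nu-t}{\lambda}\right). \tag{15}$$
- On the complement it is diagonal in the basis formed by the other $Y_{1j}^\pm$ and the remaining matrix units. Its value is $L-(\nu-t)/\lambda_j$ on $Y_{1j}^+$, $2\le j\le k$, and is at least $L$ on the other basis elements.

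For $T_*=Y+\tau Y'$ and $P=AA^T$, the definitions and Lemma 3.2(b) give
$$\phi(T_*)=\frac{L\mu}{d},\qquad c_N(T_*)=\frac\nu\lambda,\qquad g_A(T_*)=\frac{P_{11}+(P^{-1})_{11}}{2\lambda}+\tau^2P_{kk}. \tag{16}$$
We may also take $Y'=e_ke_{k+2}^T$. The only change is that $(P^{-1})_{kk}$ replaces $P_{kk}$ in (16). Let $A_\epsilon=\operatorname{diag}(1,\dots,1,\epsilon)$.

**Theorem 3.3.** Let $2\le k\le\min\{m,n\}-2$. For every $t>0$ there are a quadratic $f\in\mathcal F$ and an orbit of strict saddles with $\lambda_k=1$, $\gamma_0=t$, and
$$\sup_{A\in\mathrm{GL}_k}\gamma(A)=t+L(1-\beta(t)).$$
Thus (8) is sharp at every value of $\gamma_0/\lambda_k$.

*Proof.* In the basic example take $d=b(t)$, $\lambda=L/d$ and $\nu=L+t$. Then (15) is zero, and $L-(\nu-t)/\lambda_j\ge0$ for all $j$. So $\phi+tg_I-c_N$ is positive semidefinite and singular. Hence $\gamma_0=t$. By (16),
$$\gamma(A_\epsilon)\ge\frac{\nu-\lambda L\mu/d}{1+\epsilon^2\lambda\tau^2}=\frac{t+L(1-\beta(t))}{1+\epsilon^2\lambda\tau^2}.$$
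Let $\epsilon\to0$. The reverse inequality is (8). ∎

So balancing can be far from optimal. One might hope that another normalization of the factors has a better guarantee.

A *first-order rule* is any map that assigns a factorization of $Z$ to each pair $(Z,E)$ with $\operatorname{rank}(Z)=k$. It may depend on $\mu$ and $L$, and it need not be continuous. Balancing is one example, and making the columns of $W$ orthonormal is another. We test such rules on nearly flat saddles, using the following lemma.

**Lemma 3.5.** Fix $\Lambda$ and $N$, and let $\phi_\delta\to\phi_0$ as $\delta\downarrow0$. Suppose that $\phi_0-c_N$ is positive semidefinite with kernel spanned by $T_*\neq0$, and that $\phi_\delta-c_N$ takes a negative value for each small $\delta>0$. Then the corresponding curvatures satisfy, for all $A,A'\in\mathrm{GL}_k$,
$$\liminf_{\delta\downarrow0}\frac{\gamma_\delta(A')}{\gamma_\delta(A)}\ge\frac{g_A(T_*)}{g_{A'}(T_*)}.$$

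*Proof.* Let $T_\delta$ have unit norm and attain $\gamma_\delta(A)$ in Lemma 3.2(a). Using it as a test direction for $A'$ gives
$$\gamma_\delta(A')\ge\gamma_\delta(A)\,\frac{g_A(T_\delta)}{g_{A'}(T_\delta)}.$$
Since $(\phi_\delta-c_N)(T_\delta)<0$, every limit point of $T_\delta$ is a nonzero multiple of $T_*$. ∎

**Theorem 3.4.** Let $\mu<L$, and fix a first-order rule and $\eta>0$. In each case below there are a loss $f$ and a strict saddle $(W',S')$, with product $Z$ of rank $k$, such that the factorization $(W,S)$ assigned to $(Z,\nabla f(Z))$ satisfies the stated inequality.

(a) If $1\le k<\min\{m,n\}$, then $f$ is a network loss and
$$\gamma(W',S')\ge(K-\eta)\,\gamma(W,S).$$

(b) If $2\le k\le\min\{m,n\}-2$, then $f\in\mathcal F$ is quadratic and
$$\gamma(W',S')\ge(\Gamma-\eta)\,\gamma(W,S).$$

*Proof.* In each case we fix $\Lambda$ and $N$ first. The rule then selects some $A$, and we choose the Hessian afterwards. For $P=AA^T$, the Cauchy–Schwarz inequality gives $P_{jj}(P^{-1})_{jj}\ge1$. Hence also $P_{jj}+(P^{-1})_{jj}\ge2$.

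(a) Take $\Lambda=\operatorname{diag}(2,\dots,2,1)$ and $N=\sqrt{L\mu}\,e_1e_1^T$. Let $B=\operatorname{diag}(pI_k,qI_{n-k})$ with $\{p,q\}=\{\mu,L\}$. Then $(\phi-c_N)(T)$ equals
$$p\|T_{11}\|_F^2+p\|T_{21}\|_F^2+q\|T_{12}\|_F^2-2\sqrt{pq}\sum_j\frac{(T_{21})_{1j}(T_{12})_{j1}}{\lambda_j}.$$
This form is positive semidefinite, and its kernel is spanned by
$$T_*=\sqrt q\,e_{k+1}e_k^T+\sqrt p\,e_ke_{k+1}^T.$$
Replacing $L$ by $L-\delta$ in $B$ makes the form negative at $T_*$. For small $\delta>0$ the loss still satisfies (4).

We have $g_A(T_*)=qP_{kk}+p(P^{-1})_{kk}$. The values for the two orders of $(p,q)$ sum to at least $2(L+\mu)$. Choose the order for which $g_A(T_*)\ge L+\mu$. For $A'=A_\epsilon$ with $\epsilon^4=p/q$ we have $g_{A'}(T_*)=2\sqrt{L\mu}$. Lemma 3.5 gives the claim.

(b) Use the basic example with $1\le\lambda<\sqrt\kappa$ and $\nu=\lambda\sqrt{L\mu}<L$. Consider (15) at $t=0$.

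For $d=\sqrt{L\mu}$ the determinant vanishes, while $\phi-c_N$ is positive definite on the complement of the plane. So $\phi-c_N$ is positive semidefinite, with kernel spanned by $T_*$. Here
$$\tau^2=\frac{(\sqrt\kappa-1)^2}{\sqrt\kappa}.$$
For $d=\sqrt{L\mu}+\delta$ the determinant is negative. So Lemma 3.5 applies.

If $P_{kk}\ge1$, take $Y'=e_{k+2}e_k^T$ and $A'=A_\epsilon$. Otherwise $(P^{-1})_{kk}\ge1$, and we take $Y'=e_ke_{k+2}^T$ and $A'=A_{1/\epsilon}$. In both cases (16) gives
$$\frac{g_A(T_*)}{g_{A'}(T_*)}\ge\frac{1+\lambda\tau^2}{1+\epsilon^2\lambda\tau^2}.$$
The right side does not depend on $A$. It tends to $\Gamma$ as $\lambda\uparrow\sqrt\kappa$ and $\epsilon\downarrow0$. Fix $\lambda$ and $\epsilon$ so that it exceeds $\Gamma-\eta$, and apply Lemma 3.5. ∎

Applied to balancing itself, Theorem 3.4 shows that the constants in Theorems 3.1 and 3.2 cannot be lowered in the stated ranges of $k$. Applied to other rules, it shows that balancing is minimax optimal among first-order rules in those ranges.

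Two natural extensions of the upper bounds are false.

**Theorem 3.5.**

(a) Let $\mu<L$ and $2\le k\le\min\{m,n\}-2$. For every $s>0$ there are a quadratic $f\in\mathcal F$ and an orbit of strict saddles on which the second smallest Hessian eigenvalue is $-1$ at the balanced point and less than $-s$ at another point.

(b) For the Frobenius loss with three factors, the negative curvature can be unbounded over the saddles with a given product.

*Proof.* (a) In the basic example take $d=b(1)$, $\nu>L+1$ and $\lambda=(\nu-1)/d$. The form $\phi+g_I-c_N$ is negative on the eigenvector $Y_{1k}^+$. By (15), it is positive semidefinite and singular on the orthogonal complement of $Y_{1k}^+$. Hence $\nabla^2J(W_0,S_0)+I$ is singular and has exactly one negative eigenvalue. So the second smallest Hessian eigenvalue is $-1$.

Now take $A=A_\epsilon$ with $\epsilon^2=L/\nu$, and let
$$T'=\epsilon^{-1}e_{k+1}e_k^T+\epsilon\,e_ke_{k+1}^T.$$
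The matrices $T_*$ and $T'$ are orthogonal for each of $\phi$, $c_N$ and $g_A$. Their quotients $(c_N-\phi)/g_A$ are at least
$$\frac{(1-\beta(1))\,\nu}{1+L\tau^2/d}\qquad\text{and}\qquad\frac{\nu-L^2/\nu}{2},$$
respectively. Both tend to infinity with $\nu$. Apply the Courant–Fischer theorem to the span of the minimum norm preimages of $T_*$ and $T'$ in $\mathcal X$.

(b) Consider $\frac12\|X-WaS\|_F^2$ with $X=\operatorname{diag}(1,2)$, $W\in\mathbb R^{2\times1}$, $a\in\mathbb R$ and $S\in\mathbb R^{1\times2}$. The points $(\epsilon e_1,\epsilon^{-2},\epsilon e_1^T)$ are critical and all have product $e_1e_1^T$. The second derivative in the direction $(e_2,0,e_2^T)$ is $-2\epsilon^{-2}$, which is unbounded as $\epsilon\to0$. ∎

### 3.5 The Manifolds $W^TW-SS^T=C$

We return to uniform bounds. For $\mathcal M\subset\mathcal X$, let $\gamma_{\mathcal M}$ be the infimum of $\gamma(W,S)$ over the strict saddles in $\mathcal M$ with $\operatorname{rank}(WS)=k$.

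**Corollary 3.1.** Let $f\in\mathcal F$, and suppose that $\mathcal M$ contains a factorization of every rank-$k$ matrix. Then
$$\gamma_{\mathcal M}\le\Gamma\,\gamma_{\mathcal M_0}.$$
If $k=1$ or $f$ is a network loss, $\Gamma$ may be replaced by $K$. For the Frobenius loss, $\gamma_{\mathcal M}\le\gamma_{\mathcal M_0}$. Every $\mathcal M_C$ satisfies the hypothesis.

*Proof.* The orbit of each rank-$k$ strict saddle in $\mathcal M_0$ meets $\mathcal M$, and it consists of strict saddles. Apply Theorem 3.1 or 3.2 on each orbit and take infima. For the Frobenius loss, take $\mu=L=1$.

For the last claim write $C=Q\operatorname{diag}(c_j)Q^T$ with $Q$ orthogonal. Choose $a_j>0$ with $\lambda_j(a_j^2-a_j^{-2})=c_j$, and let $A=\operatorname{diag}(a_j)Q^T$. Then $L_A(W_0,S_0)\in\mathcal M_C$. ∎

The corollary is restricted to rank-$k$ saddles because $\mathcal M_C$ need not contain a critical point with a given rank-deficient product.

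## 4 Conclusion

We have determined how much negative curvature can be lost by representing a saddle by its balanced factorization. For the Frobenius loss nothing is lost. In particular, no other manifold $\mathcal M_C$ gives a better uniform bound at rank-$k$ saddles than the manifold used by Valavi et al. [2020a].

For linear networks and for rank-one problems, the optimal factor is $(\kappa+1)/(2\sqrt\kappa)$. For general strongly convex losses the factor is at most $1+(\sqrt\kappa-1)^2$, and this is optimal when $2\le k\le\min\{m,n\}-2$. In these ranges no first-order rule improves on balancing.

We have not claimed sharpness of the general constant when $k=\min\{m,n\}-1\ge2$. Our results concern exact critical points, and therefore local escape rates. They do not bound the total running time of an algorithm.

## References

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

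P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 2024.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM Journal on Optimization*, 2020. arXiv:1812.00404.

P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*, 1950.

A. Kamber and R. Parhi. Sharpness of minima in deep matrix factorization. arXiv:2509.25783, 2025.

Y. Luo, X. Li, and A. R. Zhang. Nonconvex factorization and manifold formulations are almost equivalent in low-rank matrix optimization. arXiv:2108.01772, 2021.

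A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.

H. Min, S. Tarmoun, R. Vidal, and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. *ICML*, 2020.

H. Valavi, S. Liu, and P. J. Ramadge. Revisiting the landscape of matrix factorization. *AISTATS*, 2020a.

H. Valavi, S. Liu, and P. J. Ramadge. The landscape of matrix factorization revisited. arXiv:2002.12795, 2020b.

B. Zhao, N. Dehmamy, R. Walters, and R. Yu. Symmetry teleportation for accelerated optimization. *NeurIPS*, 2022.
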